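# Finite-Sample Confidence Bounds of Optimal Order for Persistence Diagrams of Periodic Signals via Time-delay Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, An, Kim and Kim gave an asymptotic subsampling confidence bound for the persistence diagram of the sliding window curve of a periodic $C^{1,1}$ signal. It uses $n$ exactly observed windows of dimension $K$, placed uniformly at random. We construct a bound with coverage at least $1-\alpha$ for every $n\ge1$ and $K\ge3$, with or without independent sub-Gaussian noise. The signal lies in a Hölder ball of any order $s>0$ and radius $L$. The period, $s$, $L$ and a bound $\sigma$ on the noise level are known. No reach or genericity condition is needed, and the method also covers the centralized, normalized embedding and the limit $K\to\infty$. For $\sigma\le L\sqrt{nK}/2$ we bound the radius by an explicit rate, jointly in $n,K,\sigma,L$. For Gaussian or zero noise and the degree-one diagram of the $K$-dimensional curve without pointwise normalization, we show that this rate is minimax optimal, including its logarithmic factors. For exactly observed $C^{1,1}$ signals the rate is $L(\log(en)/(nK))^2$, whereas subsamples of size $b=o(n/\log n)$ give a radius of order at least $1/b$.

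**Keywords and phrases** Time-delay embedding, persistence diagram, confidence set, minimax rate

## 1 Introduction

A periodic time series traces a closed curve when it is viewed through a sliding window. Perea and Harer [13] used the persistent homology of this curve to quantify periodicity, and they showed that its diagram converges as the window dimension grows. In practice only finitely many windows are available, so the computed diagram needs an error bound.

For exact samples from a compact set, Fasy et al. [7] obtained confidence sets by subsampling, and Chazal et al. [5] studied minimax estimation rates. Park, An, Kim and Kim [11] brought subsampling to sliding windows. Their main result bounds the probability of noncoverage by $\alpha+O((b/n)^{1/4})$, where $b$ is the subsample size. It holds in large fixed dimension and, under an extra condition on the signal, in the limit of infinite dimension. A revision [12] allows bounded measurement errors by adding a multiple of the error bound to the radius. That radius does not tend to zero at a fixed noise level. The effect of high-dimensional noise on the diagrams of general point clouds is studied in [8, 15].

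These results leave open how small a valid radius can be, and how it depends on the window dimension and the noise.

**Our contribution** We answer this question, up to constant factors, for Hölder signals of known period.

- Given a Hölder bound and a sub-Gaussian noise bound, we construct confidence bounds with no remainder in the coverage probability (Theorems 3 and 4). They apply to all three targets in [11]: the curve, its centralized and normalized version, and the limit diagram.
- For $\sigma\le L\sqrt{nK}/2$, we bound the radius for the curve and for its limit by an explicit rate (Theorem 5). Under Gaussian or zero noise, no confidence set for the degree-one diagram of the $K$-dimensional curve has a smaller worst-case order (Theorem 9). For the limit diagram we prove the same when the noise term dominates the rate.
- For exact observations of a fixed $C^{1,1}$ signal, the setting of [11], the Hölder bound can be dropped at the cost of an exponentially small error probability (Theorem 8). We also remove the extra condition from the limit theorem of [11], and show that the subsampling radius is of order at least $1/b$ (Proposition 7).

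Our method estimates the distances between windows by inner products of two independent estimates. This is a classical device for quadratic functionals, and the exponent $2s/(4s+1)$ in our rate is known from estimation of the $L^2$ norm [10] and from nonparametric testing [9]. The lower bound requires signals that the data cannot distinguish but whose diagrams are provably far apart. We give three constructions, which together cover all dimensions.

## 2 Preliminaries

This section fixes the embedding and the filtrations, and recalls the result to be improved.

### 2.1 Time-delay Embedding

We rescale time so that the period is $1$, and write $\mathbb T=\mathbb R/\mathbb Z$. For an integer $k\ge3$, let $\mu_k$ be the uniform probability measure on $\{0,1/k,\dots,(k-1)/k\}$. Let $\mu_\infty$ be Lebesgue measure on $\mathbb T$. For continuous $f:\mathbb T\to\mathbb R$, put
$$H_k=L^2(\mu_k),\qquad \gamma_k(t)=f(t+\cdot)\in H_k,\qquad M_k=M_k(f)=\gamma_k(\mathbb T).$$
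For finite $k$, the set $M_k$ is the sliding window curve with delay $1/k$, divided by $\sqrt k$. This is the scaling of [11], where $k=2N+1$.

Let $\Pi$ be the orthogonal projection of $H_k$ that removes the mean. When $\Pi\gamma_k$ never vanishes, the centralized, normalized curve $\bar M_k$ is the image of $\Pi\gamma_k/\|\Pi\gamma_k\|$.

### 2.2 Persistent Homology and Tameness

Let $X$ be a set with a symmetric function $d\ge0$ that vanishes on the diagonal. We do not require the triangle inequality. For a nonempty finite set $S\subset X$, define
$$r^{\rm Rips}(S)=\tfrac12\max_{x,y\in S}d(x,y),\qquad r^{\text{Čech}}(S)=\max_p\Big(\tfrac12\sum_{x,y\in S}p_xp_y\,d(x,y)^2\Big)^{1/2},$$
where $p$ ranges over probability vectors on $S$. In a Hilbert space the second quantity is the radius of the smallest enclosing ball. This known identity (see, for example, [1]) follows by exchanging the extrema in $\min_z\max_p\sum_xp_x\|x-z\|^2$.

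The complex at level $r$ consists of the sets of value at most $r$. In both filtrations, an edge has value half its length, a triangle has value at most its diameter divided by $\sqrt3$, and every simplex has value at most its diameter.

All our results hold for both filtrations and any coefficient field. For finite $X$, and for totally bounded pseudometric spaces, the homology modules are q-tame [4]: maps between distinct levels have finite rank. We write $\mathcal P(X)$ for the diagram in an arbitrary degree and $\mathcal P_1(X)$ for degree one. For compact Euclidean sets, the Čech diagram is the diagram of the distance function. Finally, $\operatorname{rk}_X(r,r')$ denotes the rank of the map on first homology from level $r$ to level $r'$.

### 2.3 Stability of Persistence Diagrams

A correspondence between $(X,d)$ and $(X',d')$ is a subset of $X\times X'$ that projects onto both factors. Its distortion is the supremum of $|d(x,y)-d'(x',y')|$ over its elements $(x,x')$ and $(y,y')$. We use the stability theory of [3, 4] in the following form, where $d_B$ is the bottleneck distance.

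**Lemma 1.** *Let $X$ and $X'$ have q-tame modules.*

1. *A correspondence of distortion at most $\varepsilon$ implies $d_B(\mathcal P(X),\mathcal P(X'))\le\varepsilon$.*
2. *If $d_B(\mathcal P_1(X),\mathcal P_1(X'))<\varepsilon$ and $r'-r\ge2\varepsilon$, then $\operatorname{rk}_X(r,r')\le\operatorname{rk}_{X'}(r+\varepsilon,r'-\varepsilon)$.*

Squared distances on $M_k$ are Riemann sums that converge uniformly. Hence $\mathcal P(M_k)\to\mathcal P(M_\infty)$, and for nonconstant $f$ also $\mathcal P(\bar M_k)\to\mathcal P(\bar M_\infty)$. This identifies the limit diagram of the support in [11, Lemma 12].

### 2.4 Confidence Bounds by Subsampling

Let $t_1,\dots,t_n$ be independent and uniform on $\mathbb T$, and let $X_K=\{\gamma_K(t_i)\}_{i\le n}$. Let $c_\alpha^K$ be twice the upper $\alpha$-quantile of the Hausdorff distance between $X_K$ and its subsamples of size $b$.

**Theorem 2** ([11], Theorems 8, 10 and 13). *Let $f\in C^{1,1}$ with $\int f=0$ and $\int f^2=1$, let $K$ be odd and large, and let $b\to\infty$ with $b=o(n/\log n)$. Then*
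$$P\big(d_B(\mathcal P(X_K),\mathcal P(M_K))>c_\alpha^K\big)\le\alpha+O\big((b/n)^{1/4}\big).$$
*The same holds after centralizing and normalizing. It also holds for the limits as $K\to\infty$, provided that all level sets of a certain cosine series built from $f$ are null sets.*

## 3 Assumptions and Statistical Models

Fix $s>0$ and put $\ell=\lceil s\rceil-1$. For $L>0$, let $\mathcal F(s,L)$ be the set of $f\in C^\ell(\mathbb T)$ satisfying
$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{s-\ell}.$$
The case $s=2$ corresponds to $C^{1,1}$. Every derivative of a periodic function has a zero, so $\|f'\|_\infty\le L$ when $\ell\ge1$. Thus for all $s$,
$$|f(x)-f(y)|\le L|x-y|^{s\wedge1}.\tag{1}$$

**Assumption 1.** The signal $f$ belongs to $\mathcal F(s,L)$, where $s$ and $L$ are known.

**Assumption 2.** For integers $n\ge1$ and $K\ge3$, we observe independent uniform times $t_1,\dots,t_n\in\mathbb T$ and the values
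$$Y_{ij}=f(t_i+j/K)+\xi_{ij},\qquad 1\le i\le n,\quad 0\le j<K.$$
Given the times, the errors are independent and satisfy $Ee^{u\xi_{ij}}\le e^{\sigma^2u^2/2}$ for all real $u$, where $\sigma\ge0$ is known.

The errors may have different, unknown variances. The sampling model of [11, Section 4] is the case $\sigma=0$. We call the $nK$ points $t_i+j/K$ the *design*.

## 4 Confidence Bound for Sliding Window

### 4.1 Finite-Sample Confidence Bound

Fix $\alpha\in(0,1)$ and a target dimension $k\in\{K,\infty\}$. For an integer $J\ge2$, divide $\mathbb T$ into the bins $[j/J,(j+1)/J)$. Let $\nu$ be the largest integer such that every bin contains at least $2\nu$ design points. If $\nu\ge1$, set
$$W=(\ell+1)(2\ell+1)^\ell,\qquad \kappa=k\wedge J,\qquad z=\log(18J^{2\ell+2}/\alpha),$$
$$B=W(2\ell+1)^sLJ^{-s},\qquad U=\frac{2W\sigma}{\sqrt\nu}\Big(\sqrt{z/\kappa}+z/\kappa\Big)^{1/2},\qquad \eta=4B+5U.$$

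**Algorithm 1** Construction of the confidence bound

**Input:** the data and $s,L,\sigma,\alpha,k$.

1. Choose $J$ minimizing $\eta$ subject to $\nu\ge1$. In each bin, select two disjoint lists of $\nu$ design points, without looking at the values $Y_{ij}$.
2. For $e\in\{1,2\}$ and $x$ in bin $j$, define $\hat f_e(x)$ as follows. For each $p\le\nu$, take the $p$-th points of the $e$-th lists in bins $j,j+2,\dots,j+2\ell$, extending the data periodically to $\mathbb R$. Interpolate their values by a polynomial of degree at most $\ell$. Average these $\nu$ polynomials at $x$.
3. Put $\hat\gamma_e(t)=\hat f_e(t+\cdot)\in H_k$. On the grid $\mathcal G$ of $J^{\ell+1}$ equally spaced times, define
$$\hat d(t,t')=\big\langle\hat\gamma_1(t)-\hat\gamma_1(t'),\ \hat\gamma_2(t)-\hat\gamma_2(t')\big\rangle_+^{1/2},$$
where $x_+=\max(x,0)$.

**Output:** $\hat{\mathcal P}=\mathcal P(\mathcal G,\hat d)$ and $\hat c_\alpha=3\eta$. If no $J$ has $\nu\ge1$, or if $3\eta>L$, output the diagram of a point and $\hat c_\alpha=L$.

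**Theorem 3.** *Under Assumptions 1 and 2, for every $n\ge1$, $K\ge3$ and $k\in\{K,\infty\}$,*
$$P\big(d_B(\hat{\mathcal P},\mathcal P(M_k))>\hat c_\alpha\ \text{ in some degree}\big)\le\alpha.$$
*The inequality also holds conditionally on the design.*

For the centralized, normalized curve, put
$$\hat p(t)=\langle\Pi\hat\gamma_1(t),\Pi\hat\gamma_2(t)\rangle_+^{1/2},\qquad \hat p=\min_{t\in\mathcal G}\hat p(t).$$
Let $\bar{\mathcal P}$ be the diagram obtained from step 3 with $\Pi\hat\gamma_e(t)/\hat p(t)$ in place of $\hat\gamma_e(t)$. Set $\bar c_\alpha=5\eta/\hat p$, with $\bar c_\alpha=\infty$ if $\hat p=0$ or no $J$ is available.

**Theorem 4.** *Under the same assumptions, whenever $\bar M_k$ is defined,*
$$P\big(d_B(\bar{\mathcal P},\mathcal P(\bar M_k))>\bar c_\alpha\ \text{ in some degree}\big)\le\alpha.$$

### 4.2 Convergence Rate of the Confidence Bound

Put $\delta=\sigma/(L\sqrt{nK})$ and $\lambda=\log(e/\delta)$. Define
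$$R_k=L\left[\Big(\frac{\log(en)}{nK}\Big)^{s}+\Big(\frac{\delta^2\lambda}{k}\Big)^{\frac s{2s+1}}+\Big(\delta^2\sqrt{\frac\lambda k}\Big)^{\frac s{2s+1}}+\big(\delta^2\sqrt\lambda\big)^{\frac{2s}{4s+1}}\right].\tag{2}$$
The last three terms are zero when $\sigma=0$. The middle two are zero when $k=\infty$.

**Theorem 5.** *For every $\beta\in(0,1)$ there is $C=C(s,\alpha,\beta)$ such that, under Assumptions 1 and 2 with $\delta\le1/2$,*
$$P(\hat c_\alpha\le CR_k)\ge1-\beta$$
*for all $n\ge1$, $K\ge3$ and $k\in\{K,\infty\}$.*

**Remark 6.** For $s=2$ and $L=1$ the rate is as follows. In the last three rows, $\lambda\asymp\log(nK)$.

| Noise | Dimension | Order of $R_K$ |
|---|---|---|
| $\sigma=0$ | any $K\ge3$ | $(\log(en)/(nK))^2$ |
| $\sigma=1$ | $K\lesssim\lambda$ | $(\lambda/(nK^2))^{2/5}$ |
| $\sigma=1$ | $\lambda\lesssim K\lesssim(n^2/\lambda)^{1/7}$ | $(\sqrt\lambda/(nK^{3/2}))^{2/5}$ |
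| $\sigma=1$ | larger $K$ | $(\sqrt\lambda/(nK))^{4/9}$ |

In the last row the radius is of smaller order than $(nK)^{-2/5}$, the classical rate for estimating $f$ itself in $L^2$ from $nK$ observations [16]. In particular, a single noisy window gives a radius that tends to zero as $K\to\infty$.

### 4.3 Exact Observations

We now compare with Theorem 2 in its own setting, where $\sigma=0$, the signal is fixed, and $L$ is unknown. Write $D_k$ for the diameter of $M_k$. For nonconstant $f$ we have $D_K\to D_\infty>0$.

**Proposition 7.** *Let $f$ be Lipschitz and nonconstant. There are $C$ and $K_0$, depending only on $f$, such that for $1\le b\le n$ the following holds with probability at least $1-Cbe^{-n/(Cb)}$. For all $K\ge K_0$ and $\alpha\in(0,1)$,*
$$d_B(\mathcal P(X_K),\mathcal P(M_K))\le\frac{2D_K}{5b},\qquad c_\alpha^K\ge\frac{3D_K}{5b}.$$
*The same holds for the centralized, normalized curves, with their own diameters.*

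The event does not depend on $K$, so both inequalities pass to the limit. Thus all parts of Theorem 2 hold without the level-set condition, and for $b=o(n/\log n)$ the probability of noncoverage decays faster than any power of $n$. The radius, however, stays of order at least $1/b$ for all large $K$.

A much smaller radius is available without knowing $L$. Let $\tilde f$ be the piecewise linear interpolant of the data, and let $\Delta$ be the largest gap in the design. For two adjacent gaps, divide the absolute difference of the slopes of $\tilde f$ by the distance between their midpoints. Let $\tilde L$ be the largest such quotient.

**Theorem 8.** *Let $f\in C^{1,1}(\mathbb T)$, and let Assumption 2 hold with $\sigma=0$. There is $C=C(f)$ such that, for all $n\ge1$ and $K\ge3$,*
$$P\Big(\sup_{3\le k\le\infty}d_B\big(\mathcal P(M_k(\tilde f)),\mathcal P(M_k(f))\big)>\tfrac12\tilde L\Delta^2\Big)\le Ce^{-nK/C}.$$
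*Moreover, $\tilde L\Delta^2=O_P\big((\log(en)/(nK))^2\big)$, uniformly in $n$ and $K$.*

## 5 Optimality of the Confidence Bound

The next theorem shows that the rate (2) cannot be improved. It applies to confidence sets of any shape, and diameters are measured in $d_B$.

**Theorem 9.** *For every $s>0$ and $\beta\in(0,1)$ there is $c=c(s,\beta)>0$ with the following property. Let Assumption 2 hold with $N(0,\sigma^2)$ errors, where $\sigma\ge0$ and $\delta\le1/2$. Suppose that either*

- *$k=K$, or*
- *$k=\infty$ and the last term of (2) is at least as large as the first.*

*Let $\alpha<1/2$, and let $\mathcal C$ be a data-dependent set of diagrams such that $P_f(\mathcal P_1(M_k(f))\in\mathcal C)\ge1-\alpha$ for all $f\in\mathcal F(s,L)$. Then*
$$\sup_{f\in\mathcal F(s,L)}P_f(\operatorname{diam}\mathcal C\ge cR_k)\ge1-2\alpha-\beta.$$

The three constructions correspond to three sources of uncertainty.

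1. Small loops can hide in the gaps of the design, so the data cannot determine the parity of their number.
2. In moderate dimension, noise can hide one loop whose time and direction are unknown.
3. In high dimension, noise can hide a partial repetition of the signal at an unknown lag. The repetition brings distant parts of the curve together and creates a second persistent cycle.

## 6 Concluding Remarks

For Hölder signals of known period and $\sigma\le L\sqrt{nK}/2$, Theorems 3, 5 and 9 determine the optimal worst-case order of a confidence set for $\mathcal P_1(M_K)$ under Gaussian or zero noise. Unlike subsampling, our procedures use the sampling times, and they are not centered at the diagram of the observed point cloud. We have not optimized the constants, and we report no simulations.

**Future Work:** We have not proved a lower bound for the centralized, normalized curve, or a matching one for the limit diagram when the first term of (2) dominates. Smaller radii may be possible for signals whose curves stay well away from self-intersection. Unknown periods and dependent errors also remain to be treated.

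## A Proof for Section 2

**Proof of Lemma 1.** Both filtration values are monotone in $S$, and they do not change when a point is listed more than once. For finitely many corresponding pairs $(x_i,x_i')$, the values of $\{x_i\}$ and $\{x_i'\}$ differ by at most $\varepsilon$. This is immediate for Rips. For Čech it follows from the triangle inequality in $L^2(p\otimes p)$, for each $p$.

Hence every finite set of partners of a simplex at level $r$ is a simplex at level $r+\varepsilon$, in both directions. Such a correspondence induces an $\varepsilon$-interleaving [4, Proposition 4.2]. For q-tame modules, the interleaving and bottleneck distances are equal by the isometry theorem [3]. This gives part 1.

In part 2 the same theorem gives an $\varepsilon$-interleaving. The map for $X$ from $r$ to $r'$ then factors through the map for $X'$ from $r+\varepsilon$ to $r'-\varepsilon$. ∎

## B Proofs for Section 4.1

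We condition on the design, which fixes $J$ and the lists. Let $\Pi_0$ be either the identity or $\Pi$, and put $y=\Pi_0\gamma_k$ and $\hat y_e=\Pi_0\hat\gamma_e$.

**Lemma 10.** *With probability at least $1-\alpha$, for all $t,t'\in\mathcal G$ and $a,a'\in\mathbb R$,*
$$\Big|\big\langle a\hat y_1(t)+a'\hat y_1(t'),\ a\hat y_2(t)+a'\hat y_2(t')\big\rangle_+^{1/2}-\|ay(t)+a'y(t')\|\Big|\le(|a|+|a'|)\eta.$$

**Proof.** *Weights.* Write $\hat f_e(x)=\sum_iw_i(x)Y_i$, where $i$ runs over the points of the $e$-th lists. The interpolation nodes are at least $1/J$ apart and lie within $(2\ell+1)/J$ of $x$. So each Lagrange basis polynomial has absolute value at most $(2\ell+1)^\ell$ at $x$.

For each of the $\ell+1$ node positions, a given observation is used for $x$ in exactly one bin. Any translate of a bin has $\mu_k$-measure at most $1/J+1/k\le2/\kappa$. Therefore
$$\sum_i|w_i(x)|\le W,\qquad |w_i(x)|\le\frac W\nu,\qquad \int|w_i(t+x)|\,d\mu_k(x)\le\frac{2W}{\nu\kappa}.\tag{3}$$

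Interpolation reproduces the Taylor polynomial of $f$ at $x$ of degree $\ell$. The Taylor remainder at a node is at most $L((2\ell+1)/J)^s$. Thus $\|E\hat f_e-f\|_\infty\le B$, and we may write
$$\hat y_e(t)=m_e(t)+Z_e(t),\qquad \|m_e(t)-y(t)\|\le B,\qquad Z_e(t)=A_e(t)\xi_e.$$
Here $m_e(t)$ is deterministic, and $\xi_1,\xi_2$ are the independent error vectors of the two sets of lists. By (3) and Cauchy–Schwarz,
$$\|A_e(t)\|_{\rm op}^2\le\frac{2W^2}{\nu\kappa},\qquad \|A_e(t)\|_{\rm HS}^2\le\frac{W^2}\nu.\tag{4}$$

*Noise.* If $\sigma=0$ then $Z_e=0$, so assume $\sigma>0$ in this step. For a fixed unit vector $h$, the sub-Gaussian tail bound gives
$$|\langle h,Z_e(t)\rangle|\le\sigma\|A_e(t)\|_{\rm op}\sqrt{2z}\le U\tag{5}$$
with probability at least $1-2e^{-z}$.

Next, $\langle Z_1(t),Z_2(t')\rangle=\xi_1^\top F\xi_2$ with $F=A_1(t)^*A_2(t')$. We use the usual Gaussian comparison, as in [14]. Let $g,g'$ be independent standard Gaussian vectors, and let $s_j$ be the singular values of $F$. Replacing one error vector at a time gives
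$$Ee^{u\xi_1^\top F\xi_2}\le Ee^{u\sigma^2g^\top Fg'}=\prod_j(1-u^2\sigma^4s_j^2)^{-1/2}\le e^{u^2\sigma^4\|F\|_{\rm HS}^2}$$
whenever $2|u|\sigma^2\|F\|_{\rm op}\le1$. For $F\ne0$, apply Chernoff's bound with
$$|u|=\sigma^{-2}\min\{\sqrt z/\|F\|_{\rm HS},\ 1/(2\|F\|_{\rm op})\}.$$
By (4), $\|F\|_{\rm op}\le2W^2/(\nu\kappa)$ and $\|F\|_{\rm HS}\le\sqrt2W^2/(\nu\sqrt\kappa)$. So with probability at least $1-2e^{-z}$,
$$|\langle Z_1(t),Z_2(t')\rangle|\le2\sigma^2\big(\|F\|_{\rm HS}\sqrt z+\|F\|_{\rm op}z\big)\le U^2.\tag{6}$$

For each ordered pair $(t,t')$ and each $e$, fix an orthonormal basis of the span of $m_e(t)$ and $m_e(t')$. Apply (5) to its vectors and to $Z_{3-e}(t)$ and $Z_{3-e}(t')$. Together with (6), this gives at most nine inequalities per pair. All of them hold with probability at least $1-18|\mathcal G|^2e^{-z}=1-\alpha$. We work on this event.

*Conclusion.* By homogeneity, assume $|a|+|a'|=1$. Let $v,m_e,Z_e$ denote the combinations of $y,m_e,Z_e$ at $t,t'$ with coefficients $a,a'$. Put $m=(m_1+m_2)/2$. Then
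$$\|m-v\|\le B,\qquad \|m_e-m\|\le B,\qquad \langle m_1,m_2\rangle=\|m\|^2-\|m_1-m\|^2.$$
On our event, $|\langle m_e,Z_{3-e}\rangle|\le\sqrt2U\|m_e\|$ and $|\langle Z_1,Z_2\rangle|\le U^2$. With $Q=\langle m_1+Z_1,m_2+Z_2\rangle$ and $\theta=B+\sqrt2U$, we get
$$\big|Q-\|m\|^2\big|\le B^2+2\sqrt2U(\|m\|+B)+U^2\le2\theta\|m\|+\theta^2.$$
Thus $Q\le(\|m\|+\theta)^2$. If $\|m\|\ge3\theta$, then also $Q\ge(\|m\|-3\theta)^2$. In all cases $|Q_+^{1/2}-\|m\||\le3\theta$, and so $|Q_+^{1/2}-\|v\||\le3\theta+B\le\eta$. ∎

**Proof of Theorem 3.** By (1), $M_k$ has diameter at most $L$. So the fallback output is always valid, by Lemma 1.

Otherwise, match each $u\in\mathbb T$ with a nearest $t\in\mathcal G$. By (1), $\|\gamma_k(u)-\gamma_k(t)\|\le LJ^{-s}\le B$. Apply Lemma 10 with $\Pi_0$ the identity and $(a,a')=(1,-1)$. On its event, the correspondence has distortion at most $2\eta+2B\le3\eta$. Lemma 1 completes the proof. ∎

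**Proof of Theorem 4.** Take $\Pi_0=\Pi$, work on the event of Lemma 10, and assume $\hat p>0$. For matched $u$ and $t$ we have $|\hat p(t)-\|y(u)\||\le\eta+B$. Hence
$$\Big\|\frac{y(u)}{\|y(u)\|}-\frac{y(t)}{\hat p(t)}\Big\|\le\frac{|\hat p(t)-\|y(u)\||+\|y(u)-y(t)\|}{\hat p(t)}\le\frac{3\eta}{2\hat p}.$$
Lemma 10 is uniform in the coefficients, so we may take $a=1/\hat p(t)$ and $a'=-1/\hat p(t')$. The estimated distance is then within $2\eta/\hat p$ of $\|y(t)/\hat p(t)-y(t')/\hat p(t')\|$. The total distortion is at most $5\eta/\hat p$, and Lemma 1 applies. ∎

## C Proofs for Sections 4.2 and 4.3

Put $J_{\max}=nK/\log(en)$, which is at least $K$.

**Lemma 11.** *For $\beta\in(0,1)$ there is $A=A(\beta)\ge24$ such that, for each real $J\in[1,J_{\max}]$, the following hold with probability at least $1-\beta$.*

1. *Every arc of length $1/J$ contains at most $AnK/J$ design points.*
2. *If $J\le J_{\max}/A$, every such arc contains at least $nK/(6J)$ design points.*

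**Proof.** Let $q=\lceil2J/K\rceil$ and divide $\mathbb T$ into $Kq$ equal cells. The cell counts repeat with period $q$, and each is $\mathrm{Bin}(n,1/q)$. With $y=Kq/J\ge2$, an arc of length $1/J$ meets at most $2y$ cells and contains at least $y/3$ cells. It therefore suffices to bound all cell counts above by $An/(2q)$ and, in case 2, below by $n/(2q)$.

This is trivial if $q=1$. Otherwise $q\le4J/K\le4n$, and $n/q\ge(J_{\max}/(4J))\log(en)$. By the binomial Chernoff bounds, each required inequality fails with probability at most $(en)^{-A/32}$. The total is at most $8n(en)^{-A/32}$, which is below $\beta$ for all $n\ge1$ when $A$ is large. ∎

For real $J\ge1$, define
$$\Lambda(J)=\frac{\log(eJ)}{k\wedge J},\qquad V(J)=\delta\sqrt J\Big(\sqrt{\Lambda(J)}+\Lambda(J)\Big)^{1/2}.$$
The function $V$ is continuous and nondecreasing. For each $C\ge1$ there is $C'$, depending only on $C$, with $V(CJ)\le C'V(J)$. When $\delta\le1/2$ we have $V(1)\le1$. So there is a largest $J_*\in[1,J_{\max}]$ with $V(J_*)\le J_*^{-s}$.

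**Lemma 12.** *If $\delta\le1/2$, then $R_k\asymp LJ_*^{-s}$, with constants depending only on $s$.*

**Proof.** This is clear for $\sigma=0$. Otherwise let $J_0\ge1$ solve $V(J_0)=J_0^{-s}$, so that $J_*=J_0\wedge J_{\max}$. Since $\delta\le V(J)\le\sqrt2\delta J$,
$$(\sqrt2\delta)^{-1/(s+1)}\le J_0\le\delta^{-1/s}.$$
Hence $\log(eJ_0)\asymp\lambda$. Now use $1/(k\wedge J)\asymp1/k+1/J$ and $\log(eJ)\le J$ in the equation $J_0^{2s}V(J_0)^2=1$. This gives
$$1\asymp\max\Big\{\frac{\delta^2\lambda}kJ_0^{2s+1},\ \ \delta^2\sqrt{\frac\lambda k}\,J_0^{2s+1},\ \ \delta^2\sqrt\lambda\,J_0^{2s+1/2}\Big\}.$$
So $J_0^{-s}$ is comparable to the sum of the last three terms in the bracket of (2). The first term is $J_{\max}^{-s}$. ∎

**Proof of Theorem 5.** Let $A$ be as in Lemma 11. If $J_*<2A$, then $\hat c_\alpha\le L\le(2A)^sLJ_*^{-s}$.

Otherwise take $J=\lfloor J_*/A\rfloor\ge2$. With probability at least $1-\beta$, Lemma 11 gives $\nu\ge nK/(24J)\ge1$. Since $z\lesssim\log(eJ)$, for this $J$ we have
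$$B\lesssim LJ_*^{-s},\qquad U\lesssim LV(J)\le LJ_*^{-s}.$$
The algorithm minimizes $\eta$, so $\hat c_\alpha\lesssim LJ_*^{-s}$. Apply Lemma 12. ∎

**Proof of Proposition 7.** For large $K$, the curves $\gamma_K$ have a common Lipschitz constant $L_1$, and $D_K\ge D_\infty/2$. Take an integer $C\ge10L_1/D_\infty$ and divide $\mathbb T$ into $Cb$ equal arcs. With the stated probability, every arc contains some $t_i$. Then $d_H(X_K,M_K)\le D_K/(5b)$, and Lemma 1 gives the first inequality.

The set $M_K$ is connected, so the distance from an endpoint of a diameter maps it onto $[0,D_K]$. Hence $b$ balls of radius $r$ can cover it only if $2br\ge D_K$. Every subsample of size $b$ is therefore at Hausdorff distance at least
$$\frac{D_K}{2b}-\frac{D_K}{5b}=\frac{3D_K}{10b}$$
from $X_K$. This gives the second inequality.

Finally, $\|\Pi\gamma_K(t)\|\to\|f-\int f\|_2>0$ uniformly in $t$. So for large $K$ the normalized curves are also uniformly Lipschitz, and their diameters have a positive limit. The same argument applies to them. ∎

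**Proof of Theorem 8.** Let $L_f$ be the Lipschitz constant of $f'$. If $L_f=0$ then $f$ is constant and the result is trivial, so assume $L_f>0$. The slopes of $\tilde f$ are averages of $f'$ over the gaps, which gives $\tilde L\le L_f$.

Choose $x<y$ with $|f'(y)-f'(x)|\ge\frac34L_f(y-x)$, and put $\Delta_0=(y-x)/10$. Summing the changes of slope between the gaps containing $x$ and $y$ gives
$$\tfrac34L_f(y-x)-2L_f\Delta\le\tilde L(y-x+\Delta).$$
If $\Delta\le\Delta_0$, it follows that $\tilde L\ge L_f/2$. Then $\|\tilde f-f\|_\infty\le L_f\Delta^2/8\le\tilde L\Delta^2/4$, and Lemma 1 gives the required bound for every $k$.

Since $\Delta\le1/K$, the event $\Delta>\Delta_0$ requires $K<1/\Delta_0$. Its probability is at most $me^{-n/m}$ with $m=\lceil2/\Delta_0\rceil$. Together these facts give the bound $Ce^{-nK/C}$.

Lastly, $\Delta\le A/J_{\max}$ with probability at least $1-\beta$. This is trivial if $J_{\max}<A$, and otherwise follows from Lemma 11 with $J=J_{\max}/A$. ∎

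## D Proofs for Section 5

Fix $\beta$. Call $r>0$ *unresolvable* if there are finitely supported priors $\pi_0,\pi_1$ on $\mathcal F(s,L)$, and sets $E_i$ with $\pi_i(E_i)\ge1-\beta/4$, such that:

- the resulting laws $P_0,P_1$ of the data are within $\beta/2$ in total variation;
- $d_B(\mathcal P_1(M_k(f_0)),\mathcal P_1(M_k(f_1)))\ge r$ for all $f_0\in E_0$ and $f_1\in E_1$.

Let $\mathcal C$ be as in Theorem 9. Under $P_i$, it contains the diagram of a member of $E_i$ with probability at least $1-\alpha-\beta/4$. Under $P_0$, it therefore contains diagrams of both kinds with probability at least $1-2\alpha-\beta$. So it suffices to show that $cR_k$ is unresolvable.

We check membership in the Hölder ball as follows. If $g$ is smooth and $\|g^{(j)}\|_\infty\le\rho h^{-j}$ for $j=\ell,\ell+1$, then $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le\rho h^{-\ell}\min\{2,|x-y|/h\}$. Hence
$$g\in\mathcal F(s,2\rho h^{-s}).\tag{7}$$

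### D.1 Curves with a Prescribed Number of Loops

View sign vectors $\omega\in\{\pm1\}^K$ as unit vectors of $H_K$, and let $\omega^j$ be the cyclic shift $(\omega^j)_i=\omega_{i+j}$. Call a pair $(\omega,\zeta)$ of sign vectors *$\theta$-good* if
$$\operatorname{dist}\big(\omega,\operatorname{span}\{\zeta,\omega^j,\zeta^j\}\big)\ge\theta\qquad\text{for }1\le j<K.$$

**Lemma 13.** *There is an absolute $\theta\in(0,1)$ such that, for every $K\ge3$, a uniformly random pair is $\theta$-good with probability at least $\theta$.*

**Proof.** Consider $\langle\omega,\omega^j\rangle$ and $\langle\zeta,\zeta^j\rangle$ for $j\ne0$, and $\langle\omega,\zeta^j\rangle$ for all $j$. Each has mean zero and changes by at most $4/K$ when one sign is flipped. By the bounded differences inequality, they all lie in $[-1/6,1/6]$ with probability at least $1-6Ke^{-K/576}$. In that case the Gram matrix of $\omega,\zeta,\omega^j,\zeta^j$ has eigenvalues at least $1/2$, so the pair is $2^{-1/2}$-good. This handles all large $K$.

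For each of the finitely many remaining $K\ge3$, take $\zeta=(1,\dots,1)$ and $\omega=(-1,1,\dots,1)$. The vectors $\zeta,\omega,\omega^j$ are linearly independent, and this pair has probability $4^{-K}$. A small enough $\theta$ works for all these $K$. ∎

Fix this $\theta$ and a good pair. For an integer $M\ge1$ and $I\subset\{1,\dots,M\}$, define the planar graph
$$\Gamma_I=([0,2M]\times\{0\})\cup\bigcup_{i\in I}\partial\big([2i-1,2i]\times[0,1]\big).$$
Put $\Phi_j(a)=a_1\omega^j+a_2\zeta^j$ for $a\in\mathbb R^2$, and $X_I=\bigcup_{j=0}^{K-1}\Phi_j(\Gamma_I)$.

Suppose that $a:[0,1]\to\Gamma_I$ is smooth, onto, and zero near both endpoints. For $\rho>0$, define a smooth signal by
$$f\Big(\frac{j+y}K\Big)=\rho\big(\omega_ja_1(y)+\zeta_ja_2(y)\big),\qquad 0\le j<K,\quad 0\le y\le1.\tag{8}$$
Then $\gamma_K((j+y)/K)=\rho\,\Phi_j(a(y))$, so $M_K(f)=\rho X_I$.

**Lemma 14.** *Let $c_0=\theta^2/500$. If $|I|\ne|I'|$, then $d_B(\mathcal P_1(X_I),\mathcal P_1(X_{I'}))\ge c_0$. If $I\neq\emptyset$, then $\mathcal P_1(X_I)$ is also at distance at least $c_0$ from the empty diagram.*

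**Proof.** The argument compares path distance with ambient distance, as in reconstruction results such as [6].

For unit vectors, $\operatorname{dist}(\zeta,\mathbb R\omega)=\operatorname{dist}(\omega,\mathbb R\zeta)$. So for $a,a'\in\Gamma_I$ and $j\ne j'$, goodness gives
$$\|\Phi_j(a)-\Phi_j(a')\|\ge\theta|a-a'|_\infty,\qquad \|\Phi_j(a)-\Phi_{j'}(a')\|\ge\theta\max\{a_1,a_1'\}.\tag{9}$$
Since $0\le a_2\le a_1$ on $\Gamma_I$, the $K$ copies meet only at the origin. Thus $X_I$ is a graph with first Betti number $K|I|$.

Two points of $\Gamma_I$ at sup-distance $h$ are joined by a path of length at most $5h$. Indeed, if $h<1$ they lie on equal or adjacent unit lattice edges, and length $2h$ suffices. If $h\ge1$, a route along the horizontal axis has length at most $h+4$. Each $\Phi_j$ preserves the lengths of these paths. Joining different copies through the origin and using (9), we see that path distance in $X_I$ is at most $10/\theta$ times distance in $H_K$.

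*Upper bound on the rank.* Let $r>0$ and $r'\ge20r/\theta$. Given finitely many cycles at level $r$, take a subdivision of $X_I$ of mesh at most $r$ that contains their vertices. The endpoints of each of their edges are joined in the subdivision by a path of length at most $20r/\theta$. The vertices of this path span a simplex at level $r'$. So each cycle is homologous at level $r'$ to a cycle of the subdivision, and
$$\operatorname{rk}_{X_I}(r,r')\le K|I|.$$

*Lower bound on the rank.* Let $0<r\le r'\le\theta/10$, and let $e$ be the oriented top side of one of the $K|I|$ squares. For $x\in e$, let $h(x)$ be $1$ if $x$ lies beyond the midpoint and $0$ otherwise. Give an oriented edge $(x,y)$ the value $h(y)-h(x)$ if $x,y\in e$, and the value $0$ otherwise.

This cochain is a cocycle at level $r'$. Indeed, if a triangle has an edge of nonzero value, all its vertices lie within $4r'<\theta/2$ of the midpoint. By (9) they all lie on $e$, so the three values sum to zero.

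The finely subdivided squares are cycles at level $r$. With suitable orientations, they pair with these cocycles to give the identity matrix. Hence
$$\operatorname{rk}_{X_I}(r,r')\ge K|I|.$$

Now suppose that $|I|>|I'|$ and that the bottleneck distance is less than $c_0$. Since $\theta/10-c_0\ge40c_0/\theta$, Lemma 1 gives
$$K|I|\le\operatorname{rk}_{X_I}(c_0,\theta/10)\le\operatorname{rk}_{X_{I'}}(2c_0,\theta/10-c_0)\le K|I'|,$$
a contradiction. Replacing $X_{I'}$ by a point proves the last assertion. ∎

### D.2 Loops Hidden by the Design

As in [2], the logarithm in the next bound comes from a coupon collector effect.

**Lemma 15.** *For $k=K$ and any $\sigma\ge0$, the number $cLJ_{\max}^{-s}$ is unresolvable, for some $c=c(s,\beta)>0$.*

**Proof.** Let $D$ be a large constant, and put
$$g=\frac s{s+1},\qquad m=\Big\lceil\frac{Dn}{\log(en)}\Big\rceil,\qquad M=\lfloor m^g/3\rfloor.$$
Fix smooth maps $\chi$ and $\psi$ on $\mathbb R$, both compactly supported in $(0,1)$. The function $\chi$ takes values in $[0,1]$ and equals $1$ on $[1/3,2/3]$. The path $\psi$ has image $\partial([-1,0]\times[0,1])$. With $y_i=(i-2/3)/M$, define
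$$a_I(y)=\sum_{i=1}^M\big(2i\,\chi(My-i+1),\,0\big)+\sum_{i\in I}\psi(m(y-y_i)).$$
Since $1/m\le1/(3M)$, the first sum equals $(2i,0)$ on $[y_i,y_i+1/m]$. So $a_I$ has image $\Gamma_I$.

Let $f_I$ be the signal (8) built from $a_I$. By (7) and $M^{s+1}\le m^s$, its Hölder constant is at most
$$C\rho\big(M(KM)^s+(Km)^s\big)\le2C\rho(Km)^s.$$
As $Km\le2DJ_{\max}$, we can take $\rho$ to be a constant multiple of $LJ_{\max}^{-s}$.

Let $\pi_0$ and $\pi_1$ choose $I$ uniformly among the sets of even and odd size, respectively. By Lemma 14, the two families of diagrams are $c_0\rho$ apart.

Call $i$ *empty* if none of the fractional parts of $Kt_1,\dots,Kt_n$ lies in $[y_i,y_i+1/m]$. If $i$ is empty, adding it to $I$ or removing it changes the parity of $|I|$, but not the values of $f_I$ on the design. Given such a design, the two laws of the data coincide.

Each $i$ is empty with probability $p=(1-1/m)^n\ge(en)^{-2/D}$. These events are pairwise negatively correlated, since $1-2/m\le(1-1/m)^2$. By Chebyshev's inequality, the probability that no index is empty is at most $1/(Mp)$. Since $m\ge D\sqrt n/2$, for large $D\ge4/g$ we have
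$$Mp\ge\tfrac16(D/2)^gn^{g/2}(en)^{-2/D}\ge\frac{(D/2)^g}{6e}.$$
A large $D=D(s,\beta)$ makes the total variation distance at most $\beta/2$. ∎

### D.3 Loops Hidden by the Noise

We use random signs and second moments, following the method in [9], together with the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**Lemma 16.** *Let $\sigma>0$, $k\in\{K,\infty\}$ and $J\in[1,J_{\max}]$. Then $cL\min\{J^{-s},V(J)\}$ is unresolvable, for some $c=c(s,\beta)>0$.*

**Proof.** We first choose a large $D=D(\beta)\ge e$, and then a small $c_1=c_1(s,\beta)>0$. Put
$$J_1=DJ,\qquad \rho=c_1L\min\{J^{-s},V(J)\},\qquad \Lambda=\Lambda(J).$$
Condition on a design that satisfies part 1 of Lemma 11 with $A=A(\beta/4)$. It suffices to bound the conditional total variation distance by $\beta/4$. The priors will not depend on the design.

For any arc of length at most $1/J$, the number of its design points times $\rho^2/\sigma^2$ is at most
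$$q:=\frac{AnK\rho^2}{J\sigma^2}\le Ac_1^2\big(\sqrt\Lambda+\Lambda\big).\tag{10}$$

**Case 1: $k=K\le\sqrt{J_1}$.** Let $m=\lceil J_1/K\rceil$, so that $m\ge\sqrt{J_1}$ and $J\le Km\le2J_1$. Take $M=1$. Fix a smooth path $a$ with image $\Gamma_{\{1\}}$, compactly supported in $(0,1)$.

Let $\pi_0$ be the point mass at $f=0$. Under $\pi_1$, choose $u$ uniformly from $\{0,\dots,m-1\}$, and independently choose $(\omega,\zeta)$ uniformly among the good pairs. Use (8) with the path $y\mapsto a(my-u)$. For small $c_1$, these signals lie in $\mathcal F(s,L)$ by (7). By Lemma 14, their diagrams are at distance at least $c_0\rho$ from that of $f=0$.

For independent $f,\tilde f$ drawn from $\pi_1$, the Gaussian likelihood gives
$$1+\chi^2=E\exp\Big(\sigma^{-2}\sum_{x\in\text{design}}f(x)\tilde f(x)\Big).$$
If the two values of $u$ differ, the supports are disjoint and the exponential equals $1$.

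If they agree, we remove the conditioning on goodness, at the cost of a factor $\theta^{-2}$. The exponent is then a sum of $K$ independent symmetric terms, one for each arc $[j/K,(j+1)/K)$. Each term has absolute value at most $9q$, because $|a_1|+|a_2|\le3$. Thus
$$\chi^2\le\frac{(\cosh9q)^K}{\theta^2m}\le\frac{\exp(K\min\{9q,81q^2\})}{\theta^2m}.$$

Put $\Lambda'=(\log m)/K$. Since $\log m\ge\frac12\log(eJ)$ and $K\le D(K\wedge J)$, we have $\Lambda\le2D\Lambda'$. By (10), a small $c_1$ ensures $9q\le\frac12\max\{\Lambda',\sqrt{\Lambda'}\}$. Then $K\min\{9q,81q^2\}\le\frac12\log m$, and
$$\chi^2\le\theta^{-2}m^{-1/2}\le\theta^{-2}D^{-1/4}.$$
This is small enough when $D$ is large.

**Case 2: $k>\sqrt{J_1}$.** Here $o(1)$ denotes a quantity that tends to zero as $D\to\infty$, uniformly in all other parameters.

*Step 1: the priors.* Choose $Q\in\{\lceil J_1\rceil,\lceil J_1\rceil+1\}$, with $\gcd(k,Q)\le\sqrt k$ if $k$ is finite. This is possible because the two greatest common divisors are coprime divisors of $k$. The map $x\mapsto Qx$ sends $\mu_k$ to the uniform measure on a subgroup of order at least $\sqrt k$, or to Lebesgue measure. For this case, set $\kappa=k\wedge Q$. We have $Q\le2J_1$ and $\kappa\ge\sqrt{Q/2}$.

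Fix a smooth function $\varphi\ge0$, compactly supported in $(0,1)$, symmetric about $1/2$, nonincreasing on $[1/2,1]$, and with $\int\varphi^2=1$. Put
$$\Psi(v)=\int_{\mathbb R}\varphi(y)\varphi(y+v)\,dy.$$
Then $\Psi(0)=1$, and $\Psi(v)=0$ for $|v|\ge1$. Moreover, $\Psi$ is a nonincreasing function of $|v|$, because $\varphi$ is a mixture of indicators of concentric intervals.

For $i\in\mathbb Z/Q\mathbb Z$, let $\varphi_i$ be the bump $\varphi(Qt-i)$ on $[i/Q,(i+1)/Q]\subset\mathbb T$. For $\omega\in\{\pm1\}^Q$, put $g_\omega=\sum_i\omega_i\varphi_i$. Our signals are $\rho g_\omega$, and they lie in $\mathcal F(s,L)$ for small $c_1$, by (7). Define
$$G_{ii'}(t,t')=\int\varphi_i(t+x)\varphi_{i'}(t'+x)\,d\mu_k(x)\ge0.$$

Represent $t'-t$ in $[-1/2,1/2]$ and write $v=Q(t'-t)$. The sum $\sum_iG_{ii}(t,t')$ is the $\mu_k$-average of $\varphi(y)\varphi(y+v)$, where $y$ is the fractional part of $Q(t+x)$. This function of $y$ has a Lipschitz constant independent of $v$. By the choice of $Q$,
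$$\sum_iG_{ii}(t,t')=\Psi(v)+o(1).\tag{11}$$
In particular, the weights $w_i=G_{ii}(0,0)$ sum to $1+o(1)$. At most $\kappa$ of them are nonzero.

Let $\mathcal U=\{4,\dots,\lfloor\sqrt Q\rfloor\}$. For $u\in\mathcal U$, the graph on $\mathbb Z/Q\mathbb Z$ with edges $\{i,i+u\}$ is a disjoint union of cycles of length at least $\sqrt Q$. Delete a vertex of least weight from each cycle. Two-color the remaining paths, keep the heavier color class, and discard its vertices of weight zero. This gives a set $I_u$ such that the pairs $\{i,i+u\}$ with $i\in I_u$ are disjoint, and
$$|I_u|\le\kappa,\qquad \sum_{i\in I_u}w_i\ge\tfrac12-o(1).$$

Under $\pi_0$, the signs are independent and uniform. Under $\pi^u$, they are uniform subject to $\omega_{i+u}=\omega_i$ for all $i\in I_u$. Let $\pi_1$ be the average of the $\pi^u$ over $u\in\mathcal U$.

*Step 2: the distances.* Let $G(t,t')=\sum_{i,i'}\omega_i\omega_{i'}G_{ii'}(t,t')$ be the inner product of two windows of $g_\omega$. Its mean under $\pi_0$ is (11). Under $\pi^u$, the mean has the additional term
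$$\sum_{i\in I_u}\big(G_{i,i+u}+G_{i+u,i}\big)(t,t').$$
This term vanishes unless $|v-u|<1$ or $|v+u|<1$. At $(0,u/Q)$ it is at least $\sum_{i\in I_u}w_i$.

Let $p_i(t)=\mu_k(\operatorname{supp}\varphi_i-t)$. Then $p_i(t)\le2/\kappa$ and $\sum_ip_i(t)\le1$. Flipping $\omega_i$ changes $G(t,t')$ by at most $2\|\varphi\|_\infty^2(p_i(t)+p_i(t'))$. Under each prior, an independent sign controls one or two of the $\omega_i$. So the squared bounded differences sum to $O(1/\kappa)$, and for an absolute $c'>0$,
$$P\big(|G(t,t')-EG(t,t')|>\kappa^{-1/4}\big)\le2e^{-c'\sqrt\kappa}.$$
Both $G$ and $EG$ are $O(Q)$-Lipschitz. A union bound over the $Q^4$ pairs of a grid of mesh $Q^{-2}$ shows that $\sup|G-EG|=o(1)$ with probability $1-o(1)$.

Let $d(t,t')^2=G(t,t)+G(t',t')-2G(t,t')$. On the event just described, the following hold.

- Under $\pi_0$, we have $d(t,t')^2=2-2\Psi(v)+o(1)$ for all $t,t'$.
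- Under $\pi^u$, we have $d(0,u/Q)^2\le1+o(1)$. Also $d(t,t')^2\ge2-o(1)$, unless $v$ is at distance less than $1$ from $\{-u,0,u\}$.

Let $E_0$ and $E_1$ be the corresponding sets of signals, with $E_1$ a union over $u$. By Lemma 1, the pseudometric space $(\mathbb T,d)$ has the same diagram as $M_k(g_\omega)$.

*Step 3: the diagrams.* Take $D$ large, and consider first a signal in $E_0$. An edge at level $0.53$ has length at most $1.06$, so its endpoints bound an arc shorter than $1/Q$. By monotonicity of $\Psi$, this arc has $d$-diameter at most $1.1$. Every triangle in it has value at most $1.1/\sqrt3<0.68$. A fan of triangles therefore makes the edge homologous, at level $0.68$, to any subdivision of the arc. So finitely many cycles at level $0.53$ all become multiples of one subdivided circle, and
$$\operatorname{rk}(0.53,0.68)\le1.$$

Now consider a signal in $E_1$ with lag $u$, and represent vertices in $[0,1)$. An oriented edge $(t,t')$ at level $0.70$ has squared length at most $1.96$. Hence
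$$t'-t=w+\frac{pu+y}Q,\qquad w\in\mathbb Z,\quad p\in\{-1,0,1\},\quad |y|<1.$$
This representation is unique, since $u\ge4$ and $3u+3<Q$. Summing around a triangle gives
$$Q\sum w+u\sum p+\sum y=0.$$
The same two inequalities force first $\sum w=0$ and then $\sum p=0$. So $w$ and $p$ are integer cocycles at level $0.70$.

At level $0.51$ there are two cycles on which to evaluate them. A finely subdivided circle has $(w,p)=(-1,0)$. The edge from $0$ to $u/Q$, followed by small steps back along $[0,u/Q]$, has $(w,p)=(0,1)$. Over any field, therefore,
$$\operatorname{rk}(0.51,0.70)\ge2.$$
By Lemma 1 and rescaling, the diagrams of signals in $E_0$ and $E_1$ are at least $0.02\rho$ apart.

*Step 4: the likelihoods.* Put
$$Z_i=\frac\rho{\sigma^2}\sum_{x\in\text{design}}\varphi_i(x)Y_x,\qquad q_i=\frac{\rho^2}{\sigma^2}\sum_{x\in\text{design}}\varphi_i(x)^2\le\|\varphi\|_\infty^2\,q,$$
and $T_i=\tanh Z_i$. Under $P_0$, the $Z_i$ are independent and symmetric, and $ET_i^2\le EZ_i^2=q_i+q_i^2$.

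Let $h=\sqrt{(\log Q)/(4\kappa)}$, which is $o(1)$. Since $Q\ge eJ$ and $\kappa\le2D(k\wedge J)$, we have $\Lambda\le8Dh^2$. By (10), a small $c_1$ ensures $ET_i^2\le h$ for all $i$.

The likelihood of $\omega$ is proportional to $\exp(\sum_i\omega_iZ_i)$. So the likelihood ratio of $\pi^u$ to $\pi_0$ is
$$\mathcal L_u=\prod_{i\in I_u}\frac{\cosh(Z_i+Z_{i+u})}{\cosh Z_i\cosh Z_{i+u}}=\prod_{i\in I_u}(1+T_iT_{i+u}).$$

We compute the second moment by a cycle decomposition, as is done in correlation testing [17, 18]. The matchings for $u$ and $u'$ together form a multigraph of degree at most two. In the expansion of $E_0\mathcal L_u\mathcal L_{u'}$, only edge sets with all degrees even contribute. Hence
$$E_0\mathcal L_u\mathcal L_{u'}=\prod_{\text{cycles }S}\Big(1+\prod_{i\in S}ET_i^2\Big).$$
There are at most $\kappa$ cycles. If $u=u'$, they have length two, and the product is at most $e^{\kappa h^2}=Q^{1/4}$. If $u\ne u'$, the matchings share no edge, so the cycles have length at least four. The product is then at most $e^{\kappa h^4}=1+o(1)$. Therefore
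$$\chi^2\le\frac{Q^{1/4}}{|\mathcal U|}+o(1)=o(1).$$
A large $D=D(\beta)$ meets all the requirements of both cases. ∎

### D.4 Proof of Theorem 9

By Lemma 12, it suffices to show that a constant multiple of $LJ_*^{-s}$ is unresolvable.

If $J_*<J_{\max}$, then $\sigma>0$ and $V(J_*)=J_*^{-s}$. Apply Lemma 16 with $J=J_*$.

If $J_*=J_{\max}$ and $k=K$, apply Lemma 15.

Finally, let $J_*=J_{\max}$ and $k=\infty$. The hypothesis of the theorem implies $\sigma>0$. Together with the proof of Lemma 12, it gives $J_*\le J_0\le C(s)J_*$. Hence
$$V(J_*)\gtrsim V(J_0)=J_0^{-s}\gtrsim J_*^{-s},$$
and Lemma 16 with $J=J_*$ completes the proof. ∎
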